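# Stochastic Mean-Field LQ Stackelberg Differential Games with Random Coefficients: A Short Proof and a Correction of the Multiplier Characterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Xiong and Wang characterized the open-loop solution of a mean-field linear-quadratic Stackelberg game with bounded random coefficients, nonnegative weights and uniformly positive control weights. For each player, the characterization consists of a forward-backward system, an equation for the extended Lagrange multipliers, and a reduced operator equation for the optimal means. We give a short, self-contained proof. One Volterra estimate solves all the stochastic equations, the multipliers are read off from the adjoint equation, and the reduced equation follows from Pythagoras' theorem. One clause needs a correction: the reduced equation must be posed on attainable means and tested against attainable directions. We prove it in that form and show by an example that the unrestricted form is false.

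**Keywords:** Stackelberg differential game, mean-field LQ control, random coefficients, extended Lagrange multiplier, FBSDE.

## 1. Introduction

In a Stackelberg game [7], one player announces a strategy and the other replies optimally. The leader therefore controls a system that already contains the follower's reply. For linear-quadratic (LQ) stochastic games, Yong [12] described this system by a forward-backward stochastic differential equation (FBSDE).

Mean-field LQ models also involve the expectations of the state and the control. With deterministic coefficients, one can treat the mean and the fluctuation separately [13]. With random coefficients this fails, because the expectation of a product does not factor. Wei, Yong and Yu [9], and recently Wei and Yong [8], absorb the expectations into operator coefficients that are local in time. Xiong and Xu [10] instead freeze the mean and enforce its value by an extended Lagrange multiplier. Shao, Xu and Zhang [6] use a finite-dimensional multiplier for a terminal mean.

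Yang, Xiong and Wang [11] carried the multiplier method over to the Stackelberg game. Their main results are Theorem 3.11 for the follower and Theorem 3.13 for the leader. The argument optimizes successively over controls, multipliers and means. It uses separate forward and backward well-posedness results, a min-max theorem, a multiplier theorem with a case distinction, and block-operator expansions.

Most of this work concerns multipliers for arbitrary prescribed means. However, the theorems need a multiplier only at the optimal mean, and there it is simply the deterministic part of the ordinary optimality system that comes from the mean-field terms. We therefore prove one lemma on linear systems and apply it twice, once with the means frozen and once with the means left in the coefficients. The lemma allows any bounded control operator, so it covers the leader as well.

Several ideas come from earlier work. Treating an LQ cost as a quadratic form on a Hilbert space is classical [1, 5], and the absorption of expectations into operators follows [9]. Solving a backward equation by duality and the Riesz theorem is the transposition method of Lü and Zhang [4]; see also [2] for the adjoint process as a multiplier of the state equation. The closest precedent for our choice of multipliers is Lemma 4.1 of Li, Li, Li and Luo [3]. For a single controller with input constraints, they choose the parameters of an auxiliary problem without mean-field terms from the optimal state and adjoint processes. We claim no priority for that device.

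This paper makes two contributions.

- We prove both theorems, with the correction below, from a single estimate. We need neither the separate forward and backward contraction arguments of [10] nor the continuation method of [9], and we use no min-max or multiplier theorem. The coefficients are bounded, the state coefficients are causal, the weights are nonnegative, and $R_1,R_2$ are uniformly positive. These assumptions are weaker than those of [11].
- We repair two points in [11]. First, its reduced equation is false as an equation in the whole space of square-integrable means. We prove it on the attainable means, tested against attainable directions. Second, the leader's control operator need not be local in time, contrary to [11, Section 3.2]. Results for time-local coefficients therefore do not apply directly to the leader, whereas our lemma does.

Section 2 sets up the game and states the lemma. Section 3 treats the follower and then the leader. Section 4 gives the examples behind the repairs, and Section 5 concludes. The appendices contain the proofs of the lemma and of the follower's results. We do not discuss the numerical solver of [11].

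## 2. Model and Preliminaries

### 2.1. Model

Fix $T>0$ and a one-dimensional Brownian motion $W$ with augmented natural filtration $\mathbb F$. Write $L^2_{\mathbb F}(\mathbb R^k)$ for the progressively measurable, square-integrable processes on $[0,T]$, and put $\bar\varphi(t)=\mathbb E\varphi(t)$. The follower ($i=1$) and the leader ($i=2$) choose controls $u_i\in\mathcal U_i=L^2_{\mathbb F}(\mathbb R^{m_i})$. The state satisfies

$$
\begin{aligned}
dX={}&(\mathcal A_1X+\mathcal A_2\bar X+\mathcal B_1u_1+\mathcal B_2u_2+b)\,dt\\
&+(\mathcal C_1X+\mathcal C_2\bar X+\mathcal D_1u_1+\mathcal D_2u_2+\sigma)\,dW,\qquad X(0)=x\in\mathbb R^n,
\end{aligned}\tag{2.1}
$$

and player $i$ pays

$$
J_i(u_1,u_2)=\mathbb E\Big[\int_0^T\big(X^\top Q_iX+\bar X^\top\bar Q_i\bar X+u_i^\top R_iu_i+\bar u_i^\top\bar R_i\bar u_i\big)\,dt+X(T)^\top G_iX(T)\Big].\tag{2.2}
$$

We keep the problem names of [11].

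**Problem (MFSOLQ-F).** Given $x$ and $u_2$, minimize $J_1(\cdot,u_2)$ over $\mathcal U_1$. Call the minimizer $\tilde u_1[x,u_2]$.

**Problem (MFSOLQ-L).** Given $x$, minimize $u_2\mapsto J_2(\tilde u_1[x,u_2],u_2)$ over $\mathcal U_2$.

### 2.2. Preliminaries

We use the following spaces.

- $\mathcal H=L^2_{\mathbb F}(\mathbb R^n)$ and $\mathcal H_T=L^2(\Omega,\mathcal F_T;\mathbb R^n)$.
- $\mathcal H^c\subset\mathcal H$ consists of the continuous processes with finite norm $(\mathbb E\sup_t|X(t)|^2)^{1/2}$.
- $\mathbb L^2(\mathbb R^k)\subset L^2_{\mathbb F}(\mathbb R^k)$ is the subspace of deterministic functions. The orthogonal projection onto it is $\mathbb E$.
- $\mathbb M_i=\mathbb L^2(\mathbb R^{m_i})\times\mathbb L^2(\mathbb R^n)$ contains the means and the multipliers of player $i$.

Angle brackets denote the inner product of the relevant Hilbert space, and a star on an operator denotes its adjoint. Put $\|\varphi\|_t^2=\mathbb E\int_0^t|\varphi|^2ds$. We call a linear operator $\mathcal A$ *causal* if there is a constant $K$ such that $\|\mathcal A\varphi\|_t\le K\|\varphi\|_t$ for all $\varphi$ and all $t\le T$.

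**(A1)** The operators $\mathcal A_1,\mathcal C_1:\mathcal H\to\mathcal H$ and $\mathcal A_2,\mathcal C_2:\mathbb L^2(\mathbb R^n)\to\mathcal H$ are causal. The operators $\mathcal B_i,\mathcal D_i:\mathcal U_i\to\mathcal H$ are linear and bounded, and $b,\sigma\in\mathcal H$.

**(A2)** The weights $Q_i,\bar Q_i,R_i,\bar R_i$ are progressively measurable, and $G_i$ is $\mathcal F_T$-measurable. All are bounded, symmetric and positive semidefinite. Moreover, $R_i\ge\delta I$ for some $\delta>0$.

Under hypothesis (H1) of [11], each coefficient acts time by time, $(\mathcal A\varphi)(t)=\mathcal A(t)\varphi(t)$, with essentially bounded operator norm. This implies (A1), and our adjoints are then the time-by-time adjoints. For matrix coefficients, for example, $\mathcal A_1^*Y=A_1^\top Y$ and $\mathcal A_2^*Y=\mathbb E[A_2^\top Y]$. Hypothesis (H2) of [11] is (A2) together with $\bar Q_i,\bar R_i\ge\delta I$, which we do not need.

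All the stochastic analysis is in the next lemma, which is proved in Appendix A.

**Lemma 2.1.** *Let $\mathcal U$ be a Hilbert space. Let $\mathcal A,\mathcal C:\mathcal H\to\mathcal H$ be causal and $\mathcal B,\mathcal D:\mathcal U\to\mathcal H$ be bounded and linear. Let $\mathcal Q\ge0$, $\mathcal R\ge\delta I$ and $G\ge0$ be bounded self-adjoint operators on $\mathcal H$, $\mathcal U$ and $\mathcal H_T$, where $\delta>0$. For data $(x,f,g,q,r)\in\mathbb R^n\times\mathcal H^3\times\mathcal U$, consider*

$$dX=(\mathcal AX+\mathcal Bu+f)\,dt+(\mathcal CX+\mathcal Du+g)\,dW,\qquad X(0)=x,\tag{2.3}$$

$$dY=-(\mathcal A^*Y+\mathcal C^*Z+\mathcal QX+q)\,dt+Z\,dW,\qquad Y(T)=GX(T),\tag{2.4}$$

$$\mathcal Ru+\mathcal B^*Y+\mathcal D^*Z+r=0.\tag{2.5}$$

*(i) For each $u$, equation (2.3) has a unique solution $X=X^0+\mathcal Su$. Here $X^0$ is the solution for $u=0$, and $\mathcal S:\mathcal U\to\mathcal H^c$ is bounded, linear and independent of the data.*

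*(ii) The system (2.3)–(2.5) has exactly one solution $(\tilde u,X,Y,Z)\in\mathcal U\times\mathcal H^c\times\mathcal H^c\times\mathcal H$. As an element of $\mathcal U\times\mathcal H^3$, it is a bounded linear function of the data.*

*(iii) With $X=X^0+\mathcal Su$, define*

$$
\begin{aligned}
j(u)&=\langle\mathcal Ru+2r,u\rangle+\langle\mathcal QX+2q,X\rangle+\langle GX(T),X(T)\rangle,\\
[v,w]&=\langle\mathcal Rv,w\rangle+\langle\mathcal Q\mathcal Sv,\mathcal Sw\rangle+\langle G(\mathcal Sv)(T),(\mathcal Sw)(T)\rangle.
\end{aligned}
$$

*Then $[\cdot,\cdot]$ is an equivalent inner product on $\mathcal U$, and $j(\tilde u+v)=j(\tilde u)+[v,v]$ for all $v\in\mathcal U$.*

## 3. Theory of the Problem (MFSOLQ-F) and the Problem (MFSOLQ-L)

Assumptions (A1) and (A2) are in force throughout this section.

### 3.1. Solving the Problem (MFSOLQ-F)

The proofs for this subsection are in Appendix B. Fix $x$ and $u_2$, and put $f=\mathcal B_2u_2+b$ and $g=\mathcal D_2u_2+\sigma$. We drop the player index from $u_1,\mathcal U_1,\mathbb M_1,J_1$ and the weights.

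The operators $\mathcal A_1+\mathcal A_2\mathbb E$ and $\mathcal C_1+\mathcal C_2\mathbb E$ are causal. By Lemma 2.1(i), equation (2.1) therefore has a unique solution $X^u=X^0+\mathcal Su$. Set

$$z(u)=(u,X^u,X^u(T)),\qquad \pi(u)=(\bar u,\bar X^u),$$

$$\mathcal T=\operatorname{diag}(R,Q,G),\qquad \mathcal W=\operatorname{diag}(\mathbb E[\bar R],\mathbb E[\bar Q]).$$

Then $J(u)=\langle\mathcal Tz(u),z(u)\rangle+\langle\mathcal W\pi(u),\pi(u)\rangle$.

For prescribed means $\eta=(\alpha,\beta)\in\mathbb M$ and multipliers $\boldsymbol\lambda=(\lambda,\tilde\lambda)\in\mathbb M$, the relaxed system [11, (3.7)–(3.8)] is

$$
\begin{cases}
dX=(\mathcal A_1X+\mathcal A_2\beta+\mathcal B_1u+f)\,dt+(\mathcal C_1X+\mathcal C_2\beta+\mathcal D_1u+g)\,dW,\\
dY=-(\mathcal A_1^*Y+\mathcal C_1^*Z+QX+\tilde\lambda)\,dt+Z\,dW,\\
X(0)=x,\qquad Y(T)=GX(T),
\end{cases}\tag{3.1}
$$

$$u=-R^{-1}(\mathcal B_1^*Y+\mathcal D_1^*Z+\lambda).\tag{3.2}$$

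For any $u\in\mathcal U$, let $X$ solve the forward equation of (3.1) and put $z=(u,X,X(T))$. The relaxed cost is

$$\hat J^{\eta,\boldsymbol\lambda}(u)=\langle\mathcal Tz,z\rangle+\langle\mathcal W\eta,\eta\rangle+2\langle\boldsymbol\lambda,(\bar u,\bar X)-\eta\rangle.$$

**Lemma 3.1.** *For all $\eta,\boldsymbol\lambda\in\mathbb M$, the system (3.1)–(3.2) has exactly one solution $(u^{\eta,\boldsymbol\lambda},X^{\eta,\boldsymbol\lambda},Y^{\eta,\boldsymbol\lambda},Z^{\eta,\boldsymbol\lambda})$. It is a bounded linear function of $(x,f,g,\eta,\boldsymbol\lambda)$, and $u^{\eta,\boldsymbol\lambda}$ is the unique minimizer of $\hat J^{\eta,\boldsymbol\lambda}$.*

A multiplier is *optimal for $\eta$* if it maximizes $\boldsymbol\lambda\mapsto\min_u\hat J^{\eta,\boldsymbol\lambda}(u)$. This function is concave, continuous and quadratic, so its maximizers are the critical points sought in [11, Problem (F-2)]. The *multiplier equation* is

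$$\big(\mathbb Eu^{\eta,\boldsymbol\lambda},\,\mathbb EX^{\eta,\boldsymbol\lambda}\big)=\eta.\tag{3.3}$$

Its left side is affine in $(\boldsymbol\lambda,\eta,x,u_2)$, and sorting the terms by variable gives [11, (3.13)]. We supplement it with the formula

$$\boldsymbol\lambda=\mathcal W\eta+\big(0,\ \mathcal A_2^*Y^{\eta,\boldsymbol\lambda}+\mathcal C_2^*Z^{\eta,\boldsymbol\lambda}\big).\tag{3.4}$$

**Lemma 3.2.** *Equations (3.3)–(3.4) have exactly one solution $(\eta^*,\boldsymbol\lambda^*)\in\mathbb M\times\mathbb M$. This solution and $\tilde u=u^{\eta^*,\boldsymbol\lambda^*}$ are bounded linear functions of $(x,f,g)$. Moreover, $\pi(\tilde u)=\eta^*$ and*

$$J(\tilde u+v)=J(\tilde u)+[v,v],\qquad v\in\mathcal U,\tag{3.5}$$

*for an equivalent inner product $[\cdot,\cdot]$ on $\mathcal U$ that does not depend on $(x,f,g)$.*

We next characterize $\eta^*$ without multipliers. The *attainable means* form the affine space $\mathcal E=\pi(\mathcal U)$. Its space of directions is $\mathcal E_0=\Pi\mathcal U$, where $\Pi v=(\bar v,\mathbb E\mathcal Sv)$.

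**Lemma 3.3.** *For each $\eta\in\mathcal E$, the cost $J$ has a unique minimizer $u^\eta$ subject to $\pi(u)=\eta$. Put $z^\eta=z(u^\eta)$. There is a linear map $\mathcal K$ on $\mathcal E_0$, independent of $(x,f,g)$, such that $z^{\eta+\theta}=z^\eta+\mathcal K\theta$. The pair $\eta^*$ is the only $\eta\in\mathcal E$ that satisfies the reduced equation*

$$\langle\mathcal W\eta,\theta\rangle+\langle\mathcal Tz^\eta,\mathcal K\theta\rangle=0\qquad\text{for all }\theta\in\mathcal E_0.\tag{3.6}$$

**Lemma 3.4.** *Suppose that $(\eta,\boldsymbol\lambda)$ satisfies (3.3). Then $\eta\in\mathcal E$, $u^{\eta,\boldsymbol\lambda}=u^\eta$, and $X^{\eta,\boldsymbol\lambda}$ is the corresponding solution of (2.1). The optimal multipliers for this $\eta$ are exactly the solutions of (3.3).*

Together these lemmas give the follower's theorem.

**Theorem 3.5.** *Assume (A1) and (A2), and let $x\in\mathbb R^n$ and $u_2\in\mathcal U_2$.*

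*(a) Problem (MFSOLQ-F) has a unique optimal control, and*

$$\tilde u_1[x,u_2]=\mathcal M_{1,1}x+\mathcal M_{1,2}u_2+\mathcal M_{1,3},\tag{3.7}$$

*where $\mathcal M_{1,1},\mathcal M_{1,2}$ are fixed bounded linear operators and $\mathcal M_{1,3}\in\mathcal U_1$ is fixed.*

*(b) The pair of optimal means $\eta^*=(\alpha^*,\beta^*)$ is the unique solution in $\mathcal E$ of (3.6).*

*(c) At $\eta=\eta^*$, equation (3.3) is solvable, and its solutions are exactly the optimal multipliers. For each of them, the unique solution of (3.1)–(3.2) gives the optimal control and the optimal state.*

*(d) Exactly one of these multipliers satisfies (3.4). This multiplier and $\eta^*$ are continuous affine functions of $(x,u_2)$.*

**Remark 3.6.** Extend $\mathcal K$ linearly to $\mathbb M$ in any way. Then $z^\eta=\mathcal K\eta+k$ on $\mathcal E$, with $k$ affine in $(x,u_2)$. Equation (3.6) says that

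$$(\mathcal W+\mathcal K^*\mathcal T\mathcal K)\eta+\mathcal K^*\mathcal Tk=0\tag{3.8}$$

as a linear functional on $\mathcal E_0$, where $\mathcal K^*y$ stands for $\theta\mapsto\langle y,\mathcal K\theta\rangle$. This is [11, (3.18)], with $\mathcal K=\mathcal K_{23}$ and $k=\mathcal K_{14}(x,u_2)^\top+\mathcal K_5$. Indeed, [11] builds $z^\eta$ from a solution of (3.3), and by Lemma 3.4 the two constructions agree whenever such a solution exists.

Thus Theorem 3.5 is [11, Theorem 3.11] with one change: [11] poses (3.8) in all of $\mathbb M$. That version is false (Example 4.1). Since $\bar X^u$ is continuous, $\mathcal E$ is never all of $\mathbb M$, and (3.3) has no solution when $\eta\notin\mathcal E$. Our reading agrees with the footnote in [11] that gives unattainable means infinite cost, and with the restriction to attainable means in [10].

### 3.2. Solving the Problem (MFSOLQ-L)

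Insert (3.7) into (2.1). The state coefficients do not change. The control operators and the inhomogeneous terms become

$$
\begin{aligned}
\tilde{\mathcal B}_2&=\mathcal B_1\mathcal M_{1,2}+\mathcal B_2,&\qquad \tilde b&=\mathcal B_1(\mathcal M_{1,1}x+\mathcal M_{1,3})+b,\\
\tilde{\mathcal D}_2&=\mathcal D_1\mathcal M_{1,2}+\mathcal D_2,&\qquad \tilde\sigma&=\mathcal D_1(\mathcal M_{1,1}x+\mathcal M_{1,3})+\sigma.
\end{aligned}
$$

The operators $\tilde{\mathcal B}_2,\tilde{\mathcal D}_2:\mathcal U_2\to\mathcal H$ are bounded, which is all that (A1) asks of them. Also, $J_2$ depends on $u_1$ only through $X$. The leader's problem is therefore the problem of Section 3.1, with the weights of player 2 and with $(\tilde{\mathcal B}_2,\tilde{\mathcal D}_2,\tilde b,\tilde\sigma)$ in place of $(\mathcal B_1,\mathcal D_1,f,g)$.

Mark the resulting objects $\mathcal E,\mathcal E_0,\mathcal W,\mathcal T,\mathcal K,z^\eta$ with a tilde. Since $(\tilde b,\tilde\sigma)$ is affine in $x$, Theorem 3.5 and Lemma 3.2 yield the following result. It is [11, Theorem 3.13], with the reduced equation read as in Remark 3.6 and the transposes read as adjoints on the process spaces.

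**Theorem 3.7.** *Assume (A1) and (A2), and let $x\in\mathbb R^n$. Problem (MFSOLQ-L) has a unique optimal control $\tilde u_2$. It is given by the unique solution $(\tilde u_2,X,Y,Z)$ of*

$$
\begin{cases}
\tilde u_2=-R_2^{-1}\big(\tilde{\mathcal B}_2^*Y+\tilde{\mathcal D}_2^*Z+\lambda_2^*\big),\\
dX=(\mathcal A_1X+\mathcal A_2\beta_2^*+\tilde{\mathcal B}_2\tilde u_2+\tilde b)\,dt+(\mathcal C_1X+\mathcal C_2\beta_2^*+\tilde{\mathcal D}_2\tilde u_2+\tilde\sigma)\,dW,\\
dY=-(\mathcal A_1^*Y+\mathcal C_1^*Z+Q_2X+\tilde\lambda_2^*)\,dt+Z\,dW,\\
X(0)=x,\qquad Y(T)=G_2X(T).
\end{cases}\tag{3.9}
$$

*Here $\eta_2^*=(\alpha_2^*,\beta_2^*)$ is the unique $\eta\in\tilde{\mathcal E}$ such that*

$$\langle\tilde{\mathcal W}\eta,\theta\rangle+\langle\tilde{\mathcal T}\tilde z^{\eta},\tilde{\mathcal K}\theta\rangle=0\qquad\text{for all }\theta\in\tilde{\mathcal E}_0,\tag{3.10}$$

*and $\boldsymbol\lambda_2^*=(\lambda_2^*,\tilde\lambda_2^*)\in\mathbb M_2$ is any multiplier for which the solution of (3.9) satisfies $(\mathbb E\tilde u_2,\mathbb EX)=\eta_2^*$. Such multipliers exist and are exactly the optimal ones. Exactly one of them satisfies*

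$$\boldsymbol\lambda_2^*=\tilde{\mathcal W}\eta_2^*+(0,\ \mathcal A_2^*Y+\mathcal C_2^*Z).$$

*This multiplier, $\eta_2^*$ and $\tilde u_2$ are affine in $x$.*

## 4. Examples

The proofs do not use this section. In all three examples $n=m_1=m_2=1$, $Q_i=G_i=0$, $\bar Q_i=1$ and $R_i=\bar R_i=\frac12$. Hypotheses (H1) and (H2) of [11] hold in each.

**Example 4.1 (the reduced equation fails in $\mathbb M$).** Let $dX=0$ and $x=1$. Then $\tilde u=0$, $\eta^*=(0,1)$ and $\mathcal Tz(\tilde u)=0$. Take any $\mathcal K$ and $k$ with $\mathcal K\eta^*+k=z(\tilde u)$. At $\eta^*$, the left side of (3.8) is

$$\mathcal W\eta^*+\mathcal K^*\mathcal Tz(\tilde u)=(0,1)\ne0.$$

So no choice of representing operators makes [11, (3.18)] true in $\mathbb M$. The same computation applies to the leader's equation [11, (3.23)]. The vector $(0,1)$ is orthogonal to $\mathcal E_0=\mathbb L^2(\mathbb R)\times\{0\}$, in agreement with (3.6).

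**Example 4.2 ($\mathcal K$ can be unbounded).** Let $dX=\operatorname{sgn}(W)u_1\,dt$. For deterministic $\varphi$, the control $v=\operatorname{sgn}(W)\varphi$ gives the direction $\theta=\Pi v=(0,\int_0^\cdot\varphi\,ds)$. Every $w$ with $\Pi w=\theta$ satisfies $\mathbb E[\operatorname{sgn}(W)w]=\varphi$, so $\|\mathcal K\theta\|\ge\|\varphi\|$. For $\varphi(t)=\cos Nt$ and $N\to\infty$, we have $\|\theta\|\to0$ while $\|\varphi\|^2\to T/2$. This is why (3.6) is written without an adjoint of $\mathcal K$.

**Example 4.3 (the leader's control operator need not be causal).** Let $T=2$, $x=0$, $dX=(u_1+u_2)\,dt$ and $u_2=\mathbf 1_{[1,2]}$. Equations (3.1)–(3.4) give $\tilde u_1(t)=-\int_t^2\bar X\,ds$. Hence $\tilde u_1$ and $X$ are deterministic, with

$$\tilde u_1'=X,\qquad \tilde u_1''=\tilde u_1+u_2,\qquad \tilde u_1(2)=0.$$

If $\tilde{\mathcal B}_2$ were causal, then $\tilde{\mathcal B}_2u_2=\tilde u_1+u_2$ would vanish on $(0,1)$. This would give $\tilde u_1(1)=\tilde u_1'(1)=0$, and hence $\tilde u_1(t)=\cosh(t-1)-1$ on $[1,2]$, contradicting $\tilde u_1(2)=0$. In particular, $\tilde{\mathcal B}_2$ does not act time by time.

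## 5. Conclusion

Under (A1) and (A2), the multiplier characterization for both players rests on the invertibility of one operator of Volterra type. The relaxed system at the optimum is the mean-field optimality system with its mean-field terms renamed. The reduced equation is an orthogonality relation on the attainable means, and in general it does not hold beyond the attainable directions.

## References

[1] J.-M. Bismut. Linear quadratic optimal stochastic control with random coefficients. *SIAM J. Control Optim.* 14 (1976), 419–444.

[2] L. Bo, J. Wang and X. Yu. Extended mean-field control under constraints: The generalized Fritz-John conditions and Lagrangian method. arXiv:2408.06865.

[3] J. Li, X. Li, Y. Li and S. Luo. Mean-field linear-quadratic control with input constraints. arXiv:2612.01600.

[4] Q. Lü and X. Zhang. Well-posedness of backward stochastic differential equations with general filtration. arXiv:1010.0026.

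[5] L. Mou and J. Yong. Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method. *J. Ind. Manag. Optim.* 2 (2006).

[6] G. Shao, Z. Q. Xu and Q. Zhang. Stochastic LQ optimal control with random coefficients and a terminal mean-field cost. arXiv:2605.26721.

[7] H. von Stackelberg. *Marktform und Gleichgewicht*. Springer, Vienna, 1934.

[8] Q. Wei and J. Yong. Mean-field stochastic linear-quadratic control problems with random coefficients: An operator-theoretic Lyapunov-Riccati framework. arXiv:2612.20399.

[9] Q. Wei, J. Yong and Z. Yu. Linear quadratic stochastic optimal control problems with operator coefficients: Open-loop solutions. *ESAIM Control Optim. Calc. Var.* 25 (2019), article 17.

[10] J. Xiong and W. Xu. Mean-field stochastic linear quadratic control problem with random coefficients. arXiv:2406.04621.

[11] Y. Yang, J. Xiong and Z. Wang. Stochastic mean-field LQ Stackelberg differential games with random coefficients: Theory and a deep FBSDE Picard solver. arXiv:2605.12950.

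[12] J. Yong. A leader-follower stochastic linear quadratic differential game. *SIAM J. Control Optim.* 41 (2002), 1015–1041.

[13] J. Yong. Linear-quadratic optimal control problems for mean-field stochastic differential equations. *SIAM J. Control Optim.* 51 (2013), 2809–2838.

## Appendix A. The Proof of Lemma 2.1

We use basic Itô calculus, the Riesz representation theorem, and the martingale representation theorem. The last states that every element of $\mathcal H_T$ equals $y+\int_0^TZ\,dW$ for some $y\in\mathbb R^n$ and $Z\in\mathcal H$.

Write $\mathbf AX=(\mathcal AX,\mathcal CX)$ and $\mathbf Bu=(\mathcal Bu,\mathcal Du)$. For $p=(p_1,p_2)\in\mathcal H^2$, put

$$(\mathcal Ip)(t)=\int_0^tp_1\,ds+\int_0^tp_2\,dW.$$

By Doob's inequality, $\mathcal I:\mathcal H^2\to\mathcal H^c$ is bounded.

*The estimate.* The Cauchy–Schwarz inequality and the Itô isometry give $\mathbb E|(\mathcal Ip)(s)|^2\le2(T+1)\|p\|_s^2$. By causality, there is a constant $c$ such that

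$$\|\mathbf A\mathcal Ip\|_t^2\le c\int_0^t\|p\|_s^2\,ds,\qquad\text{and by induction}\qquad\|(\mathbf A\mathcal I)^kp\|_t^2\le\frac{(ct)^k}{k!}\|p\|_T^2.$$

The series $\sum_k(\mathbf A\mathcal I)^k$ thus converges in operator norm. Hence $\Lambda=I-\mathbf A\mathcal I$ has a bounded inverse on $\mathcal H^2$.

*The forward equation.* A process solves (2.3) exactly when it has the form $X=x+\mathcal Ip$ with

$$\Lambda p=\mathbf Ax+\mathbf Bu+(f,g),$$

where $x$ is viewed as a constant process. This proves (i), with $\mathcal S=\mathcal I\Lambda^{-1}\mathbf B$.

*The backward equation.* Let $h\in\mathcal H$ and $\zeta\in\mathcal H_T$. Represent $\zeta+\int_0^Th\,dt$ as $y+\int_0^TZ\,dW$. Then $Y=y+\mathcal I(-h,Z)\in\mathcal H^c$ solves

$$dY=-h\,dt+Z\,dW,\qquad Y(T)=\zeta.\tag{A.1}$$

For any solution of (A.1), Itô's product rule for $Y^\top\mathcal Ip$ gives

$$\langle(Y,Z),p\rangle=\langle h,\mathcal Ip\rangle+\langle\zeta,(\mathcal Ip)(T)\rangle\qquad\text{for all }p\in\mathcal H^2.\tag{A.2}$$

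The stochastic integrals have mean zero because $Y,\mathcal Ip\in\mathcal H^c$ and $Z,p_2\in\mathcal H$. At most one element of $\mathcal H^2$ satisfies (A.2), so (A.1) and (A.2) are equivalent.

Take $h=\mathbf A^*(Y,Z)+\mathcal QX+q$ and $\zeta=GX(T)$. It follows that (2.4) is equivalent to

$$\langle(Y,Z),\Lambda p\rangle=\langle\mathcal QX+q,\mathcal Ip\rangle+\langle GX(T),(\mathcal Ip)(T)\rangle\qquad\text{for all }p\in\mathcal H^2.\tag{A.3}$$

Since $\Lambda$ is invertible, the Riesz theorem gives exactly one solution $(Y,Z)$. It is a bounded linear function of $(X,q)\in\mathcal H^c\times\mathcal H$.

*The stationarity condition.* The form $[\cdot,\cdot]$ is symmetric and bounded, and $[v,v]\ge\delta\|v\|^2$. It is therefore an equivalent inner product. Define

$$\ell(v)=\langle r,v\rangle+\langle\mathcal QX^0+q,\mathcal Sv\rangle+\langle GX^0(T),(\mathcal Sv)(T)\rangle.$$

This bounded functional depends linearly and boundedly on the data.

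Given $u$, let $(X,Y,Z)$ solve (2.3)–(2.4). Choose $p=\Lambda^{-1}\mathbf Bv$ in (A.3), so that $\mathcal Ip=\mathcal Sv$, and use $X=X^0+\mathcal Su$. This gives

$$\langle\mathcal Ru+\mathcal B^*Y+\mathcal D^*Z+r,\,v\rangle=[u,v]+\ell(v).$$

Thus (2.5) says that $[u,\cdot]=-\ell$. By the Riesz theorem this has exactly one solution $\tilde u$, which is bounded and linear in $\ell$. This proves (ii).

Finally, expanding $j$ gives

$$j(u)=j(0)+2\ell(u)+[u,u]=j(0)-[\tilde u,\tilde u]+[u-\tilde u,u-\tilde u],$$

which proves (iii). ∎

## Appendix B. The Proof of Problem (MFSOLQ-F)

In both applications of Lemma 2.1 below, $(\mathcal B,\mathcal D)=(\mathcal B_1,\mathcal D_1)$.

**Proof of Lemma 3.1.** Apply Lemma 2.1 with $(\mathcal A,\mathcal C,\mathcal Q,\mathcal R)=(\mathcal A_1,\mathcal C_1,Q,R)$ and the data $(x,\ f+\mathcal A_2\beta,\ g+\mathcal C_2\beta,\ \tilde\lambda,\ \lambda)$. Then (2.3)–(2.5) is (3.1)–(3.2). Since the multipliers are deterministic, $\hat J^{\eta,\boldsymbol\lambda}-j$ equals the constant $\langle\mathcal W\eta-2\boldsymbol\lambda,\eta\rangle$. ∎

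**Proof of Lemma 3.2.** Apply Lemma 2.1 with the data $(x,f,g,0,0)$ and

$$\mathcal A=\mathcal A_1+\mathcal A_2\mathbb E,\quad\mathcal C=\mathcal C_1+\mathcal C_2\mathbb E,\quad\mathcal Q=Q+\mathbb E[\bar Q]\,\mathbb E,\quad\mathcal R=R+\mathbb E[\bar R]\,\mathbb E.$$

Then (2.3) is (2.1), and $j=J$. Because $\mathcal A_2^*Y$ is deterministic,

$$\langle\mathcal A_2\bar X,Y\rangle=\langle\bar X,\mathcal A_2^*Y\rangle=\langle X,\mathcal A_2^*Y\rangle.$$

Hence $\mathcal A^*=\mathcal A_1^*+\mathcal A_2^*$, and likewise $\mathcal C^*=\mathcal C_1^*+\mathcal C_2^*$. The system (2.3)–(2.5) is therefore exactly (3.1)–(3.2) with the abbreviations

$$\alpha=\bar u,\qquad\beta=\bar X,\qquad\lambda=\mathbb E[\bar R]\alpha,\qquad\tilde\lambda=\mathbb E[\bar Q]\beta+\mathcal A_2^*Y+\mathcal C_2^*Z.$$

These abbreviations are (3.3)–(3.4). By the uniqueness in Lemma 3.1, they put the solutions of (2.3)–(2.5) in bijection with the solutions of (3.3)–(3.4). All assertions now follow from Lemma 2.1(ii) and (iii). ∎

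**Proof of Lemma 3.3.** The kernel of the bounded operator $\Pi$ is closed. So $\Pi$ maps the $[\cdot,\cdot]$-orthogonal complement of $\ker\Pi$ bijectively onto $\mathcal E_0$. Let $\mathcal P$ be the linear inverse of this bijection.

The controls with $\pi(u)=\eta$ are $u=\tilde u+\mathcal P(\eta-\eta^*)+w$ with $w\in\ker\Pi$. By (3.5) and Pythagoras' theorem,

$$J(u)=J(\tilde u)+[\mathcal P(\eta-\eta^*),\mathcal P(\eta-\eta^*)]+[w,w].$$

Hence $u^\eta=\tilde u+\mathcal P(\eta-\eta^*)$ is the unique minimizer, and $\mathcal K\theta=(\mathcal P\theta,\ \mathcal S\mathcal P\theta,\ (\mathcal S\mathcal P\theta)(T))$. For $w=0$, the identity reads

$$\langle\mathcal W\eta,\eta\rangle+\langle\mathcal Tz^\eta,z^\eta\rangle=J(\tilde u)+[\mathcal P(\eta-\eta^*),\mathcal P(\eta-\eta^*)].$$

Replace $\eta$ by $\eta+s\theta$ with $\theta\in\mathcal E_0$, and compare the coefficients of $s$:

$$\langle\mathcal W\eta,\theta\rangle+\langle\mathcal Tz^\eta,\mathcal K\theta\rangle=[\mathcal P(\eta-\eta^*),\mathcal P\theta].$$

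The right side vanishes when $\eta=\eta^*$. Conversely, if it vanishes for $\theta=\eta-\eta^*$, then $\mathcal P(\eta-\eta^*)=0$, and so $\eta=\eta^*$. ∎

**Proof of Lemma 3.4.** If $\pi(u)=\eta$, then $X^u$ solves the forward equation of (3.1). Hence $\hat J^{\eta,\boldsymbol\mu}(u)=J(u)$ for every $\boldsymbol\mu\in\mathbb M$.

By (3.3), the process $X^{\eta,\boldsymbol\lambda}$ solves (2.1) with the control $u^{\eta,\boldsymbol\lambda}$, so $\pi(u^{\eta,\boldsymbol\lambda})=\eta$. For every $\boldsymbol\mu$ and every $u$ with $\pi(u)=\eta$, Lemma 3.1 now gives

$$\min\hat J^{\eta,\boldsymbol\mu}\ \le\ J(u^{\eta,\boldsymbol\lambda})\ =\ \min\hat J^{\eta,\boldsymbol\lambda}\ \le\ J(u).$$

The second inequality shows that $u^{\eta,\boldsymbol\lambda}=u^\eta$. The first shows that $\boldsymbol\lambda$ is optimal.

If $\boldsymbol\mu$ is also optimal, then the first inequality is an equality, so $u^{\eta,\boldsymbol\lambda}$ minimizes $\hat J^{\eta,\boldsymbol\mu}$. By uniqueness, $u^{\eta,\boldsymbol\mu}=u^{\eta,\boldsymbol\lambda}$. The forward states then coincide too, and $\boldsymbol\mu$ solves (3.3). ∎

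**Proof of Theorem 3.5.** By (3.5), $\tilde u$ is the unique optimal control. The pair $(f,g)$ is a continuous affine function of $u_2$, so Lemma 3.2 gives (a) and (d). Part (b) is Lemma 3.3. Part (c) follows from Lemma 3.4 at $\eta=\eta^*$, since $\boldsymbol\lambda^*$ solves (3.3) there and $u^{\eta^*}=\tilde u$. ∎
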